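\documentclass[preprint,3p,number,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Trust-Region EPR: Non-Equilibrium Landscapes with Few Slow Modes from Polynomially Many Population Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-bootstrap EPR computes the landscape $U=-D\log p$ of a driven diffusion by repeatedly projecting the drift onto gradients under the model's own density. It is known to converge near the solution when the stationary current is weak. We bound the number of projections needed far from equilibrium and in high dimension, for reflecting diffusions on a bounded convex domain with bounded drift and Lipschitz landscape. With a proximal term and a trust region, the iteration approximates $p$ in relative error at every point. The number of convex regressions is polynomial in the dimension, the height of $U/D$, and the sector constant of the current, and logarithmic in the accuracy and the scaled Lipschitz bound. Each regression needs only inverse-polynomial relative accuracy. We then prove that the sector constant is at most $2N\|v\|_\infty/(D\sqrt{\lambda_N})$ for every $N$, where $v$ is the current velocity and $\lambda_N$ is the $N$th nonzero eigenvalue of the $p$-weighted Neumann Laplacian. In particular, the count is polynomial for every drift of polynomial size whose stationary density is a mixture of polynomially many log-concave components, even when the mixing time is exponential. Some restriction is needed: for a family of cubic drifts in dimension $d$, the linearized iteration needs $2^d$ steps to halve the error, whatever the step sizes. Our bounds count population regressions, not samples or arithmetic operations.
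\end{abstract}

\end{frontmatter}

\section{Introduction}

The landscape of a stochastic system records which states are stable, how probability is shared among them, and how high the barriers between them are \cite{Wang15}. For a gene network or a biochemical oscillator it is not available in closed form. It is determined by a probability current that circulates through a high-dimensional space.

We study the reflecting diffusion
\begin{equation}
 \mathrm dX_t=F(X_t)\dd t+\sqrt{2D}\dd B_t,\qquad X_t\in\overline\Omega\subset\R^d,
\end{equation}
with stationary density $p$ and landscape $U=-D\log p$. EPR-Net \cite{EPRNet} characterizes $-\nabla U$ as the projection of $F$ onto gradient fields in $L^2(p)$. The minimal loss is proportional to the entropy production rate (EPR). Since samples from $p$ are expensive, Zhao, Liu, Lin and Li \cite{EPRNF} proposed to project under the current model density, update that density, and repeat. They proved that $p$ is the only fixed point, and that the iteration converges locally when its linearization is a contraction. The latter condition holds for weak currents.

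The purpose of self-bootstrapping is to avoid a simulation time that is exponential in the barrier height, and a grid that is exponential in $d$. The main question is therefore whether either cost returns in the number of iterations. There are two reasons for concern. A regression on gradients is nearly blind to the weights of separated basins \cite{KHR}. Moreover, the model density may differ from $p$ by exponential factors, so stability in $L^2(p)$ has no evident bearing on the regression actually solved.

Several earlier ideas are relevant. Nonsymmetric linear problems can be solved through their symmetric part \cite{Widlund}, and coercive variational inequalities by projected iteration \cite{LS}. For the Fokker--Planck operator, however, the natural weight for coercivity is the unknown $p$ itself. For finite Markov chains, Cohen et al.\ \cite{CKPPSV} find this weight by successive rescalings. Their running time is polylogarithmic in the mixing time and polynomial in the number of states. Sup-norm trust regions in logarithmic variables appear in matrix scaling \cite{CMTV}, and relative-entropy trust regions in learned sampling and control \cite{Blessing}. For reversible dynamics, Koehler, Lee and Vuong \cite{KLV} show that a higher-order spectral gap permits efficient sampling when some stationary samples are supplied. We use the same spectral quantity, without reversibility or stationary samples.

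We add a proximal term to the EPR loss and confine the potential to a thin band, which is recentered periodically. Every step remains a convex regression under a frozen model density. For bounded convex $\Omega$, bounded $F$ and Lipschitz $U$, we prove the following.
\begin{itemize}
\item The method computes $U$ in the uniform norm from any Lipschitz initial potential. Up to logarithms, the number of population regressions is polynomial in $d$, in the heights of the initial and true landscapes divided by $D$, and in the sector constant $K$ (Theorem~\ref{thm:main}). No smallness of $K$ is required.
\item The sector constant is controlled by the number of slow modes, the next eigenvalue, and the current speed. The small eigenvalues and the dimension do not enter (Theorem~\ref{thm:sector}). This gives a polynomial count for multistable landscapes, with no structural assumption on the current (Corollary~\ref{cor:mixture}).
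\item Whatever the step sizes, the linearized iteration needs $K^2$ steps to halve the worst error, and $K^2\ge2^d$ is possible for a cubic drift (Propositions~\ref{prop:lower} and~\ref{prop:divider}).
\end{itemize}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:method} defines the method. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:examples} applies them. After the discussion and conclusion, the appendix gives the remaining proofs.

\section{Mathematical Setup and Self-Bootstrap EPR}
\label{sec:setup}

We write $\|\cdot\|_q$ for the norm of $L^2(q)$ and $\osc f=\sup f-\inf f$. The letters $c$ and $C$ in estimates denote positive absolute constants.

\begin{assumption}
\label{ass}
The domain $\Omega$ is open, bounded and convex, with diameter $R$. The drift $F$ is bounded and measurable. The probability density $p=e^{-U/D}$ has a Lipschitz landscape $U$, and the current velocity $v=F+\nabla U$ satisfies
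\begin{equation}
 \int_\Omega p\,v\cdot\nabla\phi\dd x=0\qquad\text{for every Lipschitz }\phi.
 \label{eq:stationary}
\end{equation}
We fix a number $L\ge\max\{\|F\|_\infty,\|\nabla U\|_\infty,D/R\}$.
\end{assumption}

Equation~\eqref{eq:stationary} is the weak stationary Fokker--Planck equation with no flux through the boundary. We call $Y=LR/D\ge1$ the \emph{size} of the problem.

\subsection{The frozen-measure update}

For a potential $W$, let $q_W$ be the probability density proportional to $e^{-W/D}$. The update of \cite{EPRNF} is
\begin{equation}
 \mathcal S(W)=\arg\min_V\ \E_{q_W}|F+\nabla V|^2,
\end{equation}
with potentials taken modulo constants. Under the smoothness assumptions of that paper, its derivative $\mathcal B$ at $U$ satisfies
\begin{equation}
 \int_\Omega p\,\nabla\mathcal Bf\cdot\nabla g\dd x=\omega(f,g),
 \qquad
 \omega(f,g):=\frac1D\int_\Omega p\,f\,v\cdot\nabla g\dd x .
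 \label{eq:omega}
\end{equation}
Under Assumption~\ref{ass}, we use \eqref{eq:omega} to define $\mathcal B$ on $H^1(\Omega)/\R$ with the norm $\|\nabla f\|_p$.

\subsection{Sector constant and slow modes}

By \eqref{eq:stationary}, the form $\omega$ is antisymmetric and vanishes when either argument is constant. The \emph{sector constant} $K$ is the least number such that
\begin{equation}
 |\omega(f,g)|\le K\|\nabla f\|_p\|\nabla g\|_p
 \qquad\text{for all Lipschitz }f,g.
 \label{eq:K}
\end{equation}
Thus $\mathcal B$ is skew-adjoint with norm $K$, and $K=0$ at detailed balance.

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues of $\mathcal A=-p^{-1}\nabla\cdot(p\nabla\,\cdot\,)$. They depend on $p$ alone. The Poincar\'e inequality gives
\begin{equation}
 K\le\frac{\|v\|_\infty}{D\sqrt{\lambda_1}}.
 \label{eq:naive}
\end{equation}
This is the energy estimate recorded in \cite{EPRNF}. In a metastable system, its right-hand side is typically exponential in the barrier height.

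\section{Self-Bootstrap EPR with a Trust Region}
\label{sec:method}

\subsection{Objective}

For a step size $0<\tau<1$, define
\begin{equation}
 \mathcal L_\tau(V;W)=\tau\,\E_{q_W}|F+\nabla V|^2+(1-\tau)\,\E_{q_W}|\nabla V-\nabla W|^2 .
\end{equation}
Its unconstrained minimizer is $(1-\tau)W+\tau\mathcal S(W)$. We minimize it over the trust region
\begin{equation}
 \cC(W_c)=\{V:\ \|\nabla V\|_\infty\le L,\ \ \|V-W_c\|_\infty\le\delta D\}
\end{equation}
around an $L$-Lipschitz center $W_c$. This set is convex and compact in the uniform norm, and the loss is lower semicontinuous on it. The minimum $\mathcal L_{\min}$ is therefore attained.

Given $W\in\cC(W_c)$, we call $\widehat W\in\cC(W_c)$ an \emph{admissible update} if
\begin{equation}
 \mathcal L_\tau(\widehat W;W)-\mathcal L_{\min}
 \le\gamma^2\bigl(\mathcal L_\tau(W;W)-\mathcal L_{\min}\bigr).
 \label{eq:admissible}
\end{equation}
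Such an update achieves the fraction $1-\gamma^2$ of the best possible decrease. We count one admissible update as one regression.

\subsection{Parameters and procedure}

The inputs are an $L$-Lipschitz potential $W_0$, an accuracy $0<\eps\le1$, and upper bounds
\begin{equation}
 H\ge\max\Bigl\{1,\frac{\osc W_0+\osc U}{D}\Bigr\},\qquad \kappa\ge1+3K .
 \label{eq:inputs}
\end{equation}
The choice $H=2Y$ is always allowed. Put
\begin{gather}
 \Lambda=\kappa^2H,\qquad \delta=\frac1{200\Lambda},\qquad
 \tau=\frac1{500\Lambda^2},\qquad \gamma=\frac\tau{40},\qquad
 \eps_0=\min\{\eps,\delta\},
 \label{eq:parameters}\\
 n_{\rm out}=\Bigl\lceil\frac H\delta\Bigr\rceil,\qquad
 n_{\rm in}=\Bigl\lceil\frac2\tau\Bigl(2H+(d+2)\log\frac{8Y}{\eps_0}\Bigr)\Bigr\rceil .
 \label{eq:counts}
\end{gather}
Algorithm~\ref{alg} gives the procedure. Within one round, the ratio of any sampling density to that of the center lies in $[e^{-2\delta},e^{2\delta}]$. The expectations in a round can thus be taken under a single frozen sampler with bounded weights.

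\begin{algorithm}[h]
\caption{Trust-region EPR}
\label{alg}
\begin{algorithmic}[1]
\Require drift $F$, diffusion $D$, potential $W_0$, parameters \eqref{eq:parameters}--\eqref{eq:counts}
\For{$i=0,\dots,n_{\rm out}-1$}
  \State $W\gets W_i$
  \For{$n_{\rm in}$ steps}
    \State freeze $q_W$ and replace $W$ by an admissible update in $\cC(W_i)$
  \EndFor
  \State $W_{i+1}\gets W$
\EndFor
\State \Return $W_{n_{\rm out}}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

The results of this section are proved in the appendix.

\subsection{The sector constant controls the global cost}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass} and \eqref{eq:inputs}, every run of Algorithm~\ref{alg} returns a potential $W$ with $\osc(W-U)\le\eps D$. In particular,
\begin{equation}
 e^{-\eps}\le\frac{q_W(x)}{p(x)}\le e^{\eps}\qquad\text{for every }x\in\Omega .
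 \label{eq:pointwise}
\end{equation}
The number of regressions is at most
\begin{equation}
 C\kappa^6H^4\Bigl(H+d\log\frac{2\kappa HY}{\eps}\Bigr).
 \label{eq:total}
\end{equation}
\end{theorem}

By \eqref{eq:pointwise}, the probability of every basin, however rare, is correct within the factor $e^{\pm\eps}$. Every barrier height is correct within $\eps D$.

The proof has three parts. First, the sector inequality extends from $p$ to every density $q=pe^h$ with Lipschitz $h$:
\begin{equation}
 \frac1D\bigl|\E_q[m\,v\cdot\nabla w]\bigr|
 \le3K\bigl(\|\nabla m\|_q+\|m\nabla h\|_q\bigr)\|\nabla w\|_q .
 \label{eq:weighted}
\end{equation}
The constant does not involve $\sup q/p$ or $\sup p/q$. Second, each trust region contains a self-consistent potential, which solves an obstacle problem. A maximum principle shows that it either equals $U$ up to a constant or improves $\osc(W_c-U)$ by $2\delta D$. Third, the inner iteration contracts to that potential. Here the term $\|m\nabla h\|_q$ is controlled by a Hardy inequality whose constant is polynomial in $H$.

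\subsection{Slow modes control the sector constant}

\begin{theorem}
\label{thm:sector}
Under Assumption~\ref{ass}, for every integer $N\ge1$,
\begin{equation}
 K\le\frac{2N\|v\|_\infty}{D\sqrt{\lambda_N}} .
\end{equation}
\end{theorem}

Compared with \eqref{eq:naive}, the eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ have disappeared, at the price of a factor $2N$. Since $\|v\|_\infty\le2L$, Theorem~\ref{thm:main} applies with
\[
 \kappa=1+\frac{12NL}{D\sqrt{\lambda_N}} .
\]

For a Markov chain on $N$ states, a sector bound of order $N$ is classical. See \cite{DD} for the spectrum and \cite{LX} for the Dirichlet form. Theorem~\ref{thm:sector} shows that, for a diffusion, the number of slow modes can replace the number of states. The proof reads $\omega(f,g)$ as an area in the $(f,g)$-plane, as Ohga, Ito and Kolchinsky \cite{OIK} do for finite chains. The new steps are to show that each observable concentrates near $N$ values, and to use an isoperimetric inequality whose weight vanishes at those values.

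\subsection{Step sizes cannot remove the sector constant}

When the constraints are inactive, the linearization of an exact step is $(1-\tau)I+\tau\mathcal B$.

\begin{proposition}
\label{prop:lower}
Under Assumption~\ref{ass}, suppose $K>0$. There is a nonconstant $h_0$ such that, for all real $\tau_1,\tau_2,\dots$, the iterates $h_n=((1-\tau_n)I+\tau_n\mathcal B)h_{n-1}$ satisfy
\[
 \|\nabla h_n\|_p\ge e^{-n/(2K^2)}\|\nabla h_0\|_p .
\]
Halving this error therefore takes at least $K^2$ steps.
\end{proposition}

\section{Examples}
\label{sec:examples}

\subsection{Multistable landscapes in any dimension}

\begin{corollary}
\label{cor:mixture}
Under Assumption~\ref{ass}, suppose $A^{-1}p'\le p\le Ap'$, where $A\ge1$ and $p'=\sum_{i=1}^N\pi_ip_i$ is a mixture of probability densities on $\Omega$. If each $p_i$ satisfies $\operatorname{Var}_{p_i}f\le C_P\|\nabla f\|_{p_i}^2$, then
\[
 K\le4ANL\sqrt{C_P}/D .
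\]
If the $p_i$ are positive and log-concave, Algorithm~\ref{alg} with $H=2Y$ and $\kappa=5ANY$ achieves \eqref{eq:pointwise} within
\[
 C(AN)^6\,Y^{10}\Bigl(Y+d\log\frac{2ANY}{\eps}\Bigr)
\]
regressions.
\end{corollary}

\begin{proof}
As in \cite{KLV}, impose the $N$ conditions $\int p_if=0$. They give $\|f\|_p^2\le A^2C_P\|\nabla f\|_p^2$, so the min--max principle yields $\lambda_N\ge1/(A^2C_P)$. Now apply Theorem~\ref{thm:sector}. A positive log-concave density on a convex domain of diameter $R$ has $C_P\le R^2/\pi^2$ \cite{PW,FNT}. In that case $1+3K\le5ANY$, and Theorem~\ref{thm:main} gives the count.
\end{proof}

The mixture weights are arbitrary, and the algorithm is not told the components. The current may circulate within the basins and among them in any pattern. The corollary includes systems whose mixing time is exponential in $Y$. For example, the gradient system with $p\propto e^{Yx}+e^{-Yx}$ on $(-\frac12,\frac12)$ has $N=2$.

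\subsection{Arbitrary drifts and many wells}

For a general drift, cut $\Omega$ by a grid of cubes of diameter $D/L$. There are $N\le(1+\sqrt d\,Y)^d$ convex cells, and $\osc\log p\le1$ on each. The conditional densities therefore have $C_P\le eD^2/(\pi L)^2$, and Corollary~\ref{cor:mixture} gives
\[
 K\le3(1+\sqrt d\,Y)^d .
\]
In fixed dimension, the count is thus polynomial in $Y$ for every system satisfying Assumption~\ref{ass}, including those with limit cycles or chaotic attractors.

Theorem~\ref{thm:main} can also apply when the number of wells is exponential. Suppose $pv=D\,\nabla\cdot(pJ)$, where $J$ is an antisymmetric Lipschitz matrix field vanishing on $\partial\Omega$. Integration by parts in \eqref{eq:omega} gives $K\le\sup_x\|J(x)\|_{\rm op}$ for any landscape.

\subsection{A chain of frequency dividers}

Let $d=2m$, let $\Omega$ be the ball of radius $2\sqrt m$ about the origin in $\mathbb C^m$, and let $D=m^{-2}$. Define
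\begin{equation}
 U_0(z)=\sum_{j=1}^m(|z_j|^2-1)^2+\sum_{j=1}^{m-1}|z_{j+1}-z_j^2|^2,
 \qquad v_j(z)=\mathrm i\,2^{j-m}z_j,
 \qquad F=-\nabla U_0+v .
 \label{eq:divider}
\end{equation}
Each oscillator is locked to half the frequency of the next. The current therefore follows a loop of exponential length.

\begin{proposition}
\label{prop:divider}
The cubic drift \eqref{eq:divider} satisfies Assumption~\ref{ass} with $Y=O(d^4)$. For all sufficiently large $m$, it has $K^2\ge2^d$.
\end{proposition}

By Proposition~\ref{prop:lower}, its linearized iteration needs at least $2^d$ steps to halve the worst error.

\section{Discussion}

The results distinguish two sources of slowness. Barriers between a few basins make trajectories exponentially slow, but they affect the number of regressions only polynomially. Long coherent loops of the current can make the linearized regressions slow as well. Theorem~\ref{thm:sector} shows that, at a given current speed, a large sector constant requires many slow modes.

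Like the analysis in \cite{EPRNF}, ours concerns population losses over a nonparametric class. The tolerance \eqref{eq:admissible} is relative and inverse-polynomial. Even so, the remaining decrease of the loss may be located at a barrier that direct model samples rarely visit. Meeting the tolerance may then require enhanced sampling. We prove no sample bound, and no guarantee for the nonconvex training of a particular normalizing flow.

The algorithm takes the upper bounds $L$, $H$ and $\kappa$ as inputs, and the exponents in \eqref{eq:total} have not been optimized. The lower bound covers linearized relaxed EPR steps. It does not cover momentum or the Hamilton--Jacobi--Bellman penalty used in \cite{EPRNF}.

\section{Conclusion}

On a bounded convex domain, with bounded drift and Lipschitz landscape, the sector constant governs both the linearized and the global behavior of self-bootstrap EPR with a trust region. This constant is in turn bounded through any higher-order spectral gap of the landscape. For systems of polynomial size with polynomially many log-concave basins, polynomially many population regressions recover all basin weights and barrier heights, without detailed balance and without stationary data.

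\appendix
\section{Theoretical Derivations and Proofs}

Throughout, $u=v/D$. Test functions are real and Lipschitz unless stated otherwise.

\subsection{Proof of the global complexity bound}

\paragraph{The sector inequality under a change of density}
The next proof inserts an oscillating phase into \eqref{eq:K}. Gauge transformations of this kind are familiar from the study of form bounds \cite{MV}.

\begin{lemma}
\label{lem:weighted}
Inequality \eqref{eq:weighted} holds for all Lipschitz $h,m,w$ such that $q=pe^h$ is a probability density.
\end{lemma}

\begin{proof}
For $s>0$, put $f=\phi\cos(sw)$ and $g=\phi\sin(sw)$. Then
\[
 f\nabla g-g\nabla f=s\phi^2\nabla w,\qquad
 |\nabla f|^2+|\nabla g|^2=|\nabla\phi|^2+s^2\phi^2|\nabla w|^2 .
\]
Antisymmetry and \eqref{eq:K} give
\[
 s|\omega(\phi^2,w)|=2|\omega(f,g)|\le K\bigl(\|\nabla\phi\|_p^2+s^2\|\phi\nabla w\|_p^2\bigr).
\]
Optimizing in $s$ yields
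\begin{equation}
 |\omega(\phi^2,w)|\le2K\|\nabla\phi\|_p\|\phi\nabla w\|_p .
 \label{eq:phase}
\end{equation}

We now write $m$ as a superposition of squares. Let $\chi(r)=2r^2e^{-r}$ for $r\ge0$, and $\chi(r)=0$ otherwise. For a real number $m\ne0$, the substitution $r=m/t$ gives
\[
 \int_\R\operatorname{sgn}(t)\chi(m/t)^2\dd t=m,\qquad
 \int_\R|t|\,\chi(m/t)^2\dd t=m^2,
\]
\[
 \int_\R\chi(m/t)^2\frac{\mathrm dt}{|t|}
 =\int_\R\chi'(m/t)^2\frac{\mathrm dt}{|t|}=\frac32 .
\]
All four integrals vanish when $m=0$. Set $\phi_t=e^{h/2}\chi(m/t)$, so that
\[
 \nabla\phi_t=e^{h/2}\bigl(t^{-1}\chi'(m/t)\nabla m+\tfrac12\chi(m/t)\nabla h\bigr).
\]
By Fubini's theorem, \eqref{eq:phase}, and the Cauchy--Schwarz and triangle inequalities,
\begin{align*}
 |\omega(e^hm,w)|
 &\le2K\Bigl(\int_\R|t|\,\|\nabla\phi_t\|_p^2\dd t\Bigr)^{1/2}
        \Bigl(\int_\R\|\phi_t\nabla w\|_p^2\frac{\mathrm dt}{|t|}\Bigr)^{1/2}\\
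 &\le2K\Bigl(\sqrt{\tfrac32}\,\|\nabla m\|_q+\tfrac12\|m\nabla h\|_q\Bigr)
        \sqrt{\tfrac32}\,\|\nabla w\|_q .
\end{align*}
This implies \eqref{eq:weighted}.
\end{proof}

\paragraph{The self-consistent potential in a trust region}
We pass to the variables $\ell=-W/D$ and put
\[
 \ell_*=\log p,\qquad b=F/D=\nabla\ell_*+u,\qquad M=L/D .
\]
Fix one round. Suppose that its center $\ell_c$ is $M$-Lipschitz and satisfies $\osc(\ell_c-\ell_*)\le H$. The trust region becomes
\[
 \cC=\{\ell:\ |\nabla\ell|\le M,\ |\ell-\ell_c|\le\delta\}.
\]

\begin{lemma}
\label{lem:obstacle}
There is $\tilde\ell\in\cC$ such that
\begin{equation}
 \int_\Omega e^{\tilde\ell}(\nabla\tilde\ell-b)\cdot\nabla(\ell-\tilde\ell)\dd x\ge0
 \qquad\text{for all }\ell\in\cC .
 \label{eq:VI}
\end{equation}
It satisfies $\osc(\tilde\ell-\ell_*)\le(\osc(\ell_c-\ell_*)-2\delta)_+$.
\end{lemma}

\begin{proof}
The image of $\cC$ in $C(\overline\Omega)/\R$ is compact and convex. Map $\ell$ to the minimizer of $\int e^\ell|\nabla\ell'-b|^2$ over $\ell'\in\cC$, which is unique modulo constants. If $\ell_n\to\ell$ uniformly, the corresponding losses converge uniformly on $\cC$. By lower semicontinuity, every cluster point of their minimizers minimizes the limiting loss. The map is therefore continuous. Schauder's theorem gives a fixed point, and \eqref{eq:VI} is its optimality condition.

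Let $[\alpha,\beta]$ be the range of $\ell_c-\ell_*$ on $\overline\Omega$. Put $\tilde h=\tilde\ell-\ell_*$ and $z=(\tilde h-\beta+\delta)_+$. Since $\ell_*+\beta-\delta\ge\ell_c-\delta$,
\[
 \tilde\ell-z=\min\{\tilde\ell,\ \ell_*+\beta-\delta\}\in\cC .
\]
Thus \eqref{eq:VI} gives $\int pe^{\tilde h}(\nabla\tilde h-u)\cdot\nabla z\le0$. The field $e^{\tilde h}\nabla z$ is the gradient of a Lipschitz function of $\tilde h$, so the term containing $u$ vanishes by \eqref{eq:stationary}. What remains is $\int pe^{\tilde h}|\nabla z|^2\le0$, and hence $z$ is constant. Either $\tilde h$ is constant or $\tilde h\le\beta-\delta$.

Testing with $\max\{\tilde\ell,\ell_*+\alpha+\delta\}$ shows in the same way that $\tilde h$ is constant or $\tilde h\ge\alpha+\delta$. The oscillation bound follows.
\end{proof}

For the rest of this round, $\E$ and $\|\cdot\|$ refer to the probability density $\tilde q\propto e^{\tilde\ell}$. Define
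\[
 \eta=\tilde h-\min\tilde h\in[0,H],\qquad j=\nabla\tilde\ell-b=\nabla\eta-u,
\]
\[
 \nu[\phi]=\E[j\cdot\nabla\phi],\qquad Q(m)=\kappa\bigl(\|\nabla m\|+\|m\nabla\eta\|\bigr).
\]
Then $\nu[\ell-\tilde\ell]\ge0$ for every $\ell\in\cC$. Lemma~\ref{lem:weighted} and $\kappa\ge1+3K$ give
\begin{equation}
 |\E[m\,j\cdot\nabla\phi]|\le Q(m)\|\nabla\phi\| .
 \label{eq:bilinear}
\end{equation}
If $|w|\le2\delta$, then $\delta\le1/200$ implies
\begin{equation}
 \tfrac12\le e^{\pm w}\le\tfrac32,\qquad |e^{\pm w}-1|\le3\delta,\qquad
 Q(e^{\pm w}-1)\le\tfrac32Q(w).
 \label{eq:small}
\end{equation}

\paragraph{A Hardy inequality on the trust region}

\begin{lemma}
\label{lem:hardy}
Let $\ell,\ell'\in\cC$, and put $k=\ell-\tilde\ell$, $k'=\ell'-\tilde\ell$ and $w=k'-k$. Then
\begin{equation}
 Q(w)^2\le42\Lambda^2\|\nabla w\|^2+0.08\,\bigl(\nu[k]+\nu[k']\bigr).
 \label{eq:hardy}
\end{equation}
\end{lemma}

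\begin{proof}
Write $\sigma=\nu[k]+\nu[k']$ and $\theta=w\eta/(4\delta H)$. Since $|w|\le2\delta$, we have $|\theta|\le\frac12$. The function $\zeta=k+k'-w^2\eta/(4\delta H)$ satisfies
\[
 \zeta=(1+\theta)k+(1-\theta)k',\qquad
 \nabla\zeta=(1+2\theta)\nabla k+(1-2\theta)\nabla k'
       +\frac{w^2}{4\delta H}\nabla(\ell_*-\tilde\ell).
\]
Note that $w^2/(4\delta H)\le1$. At each point, $\tilde\ell+\zeta/3$ is a convex combination of $\tilde\ell,\ell,\ell'$. Almost everywhere, its gradient is a convex combination of $\nabla\tilde\ell,\nabla\ell,\nabla\ell',\nabla\ell_*$. It therefore belongs to $\cC$. Hence $\nu[\zeta]\ge0$, that is,
\begin{equation}
 \nu[w^2\eta]\le4\delta H\sigma .
 \label{eq:multiplier}
\end{equation}

Let $a=\|\nabla w\|$ and $X=\|w\nabla\eta\|$. Testing \eqref{eq:stationary} with $e^\eta w^2$ gives
$\E[w^2u\cdot\nabla\eta]=-2\E[w\,u\cdot\nabla w]$. Consequently,
\[
 \nu[w^2\eta]=X^2+2\E[w\eta\,\nabla\eta\cdot\nabla w]-2\E[w(\eta-1)\,u\cdot\nabla w].
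\]
For $m=w(\eta-1)$, the bound $|\eta-1|\le H$ gives $\|\nabla m\|+\|m\nabla\eta\|\le Ha+2HX$. Lemma~\ref{lem:weighted} and \eqref{eq:multiplier} now yield
\[
 X^2\le4\delta H\sigma+2HXa+6K(Ha+2HX)a
    \le4\delta H\sigma+4\kappa HXa+2\kappa Ha^2 .
\]
Using $4\kappa HXa\le\frac12X^2+8\kappa^2H^2a^2$, we obtain $X^2\le8\delta H\sigma+20\kappa^2H^2a^2$. Finally,
\[
 Q(w)^2\le2\kappa^2(a^2+X^2)\le42\Lambda^2a^2+16\delta\Lambda\sigma,
\]
and $16\delta\Lambda=0.08$.
\end{proof}

\paragraph{Contraction of the inner iteration}
For $\ell\in\cC$, define
\[
 \Psi(\ell)=\|\nabla(\ell-\tilde\ell)\|^2+\tau\,\nu[\ell-\tilde\ell].
\]
Both terms are nonnegative.

\begin{lemma}
\label{lem:contraction}
An exact update $\ell^+$ of $\ell\in\cC$ satisfies $\Psi(\ell^+)\le(1-\tau)\Psi(\ell)$. Every admissible update $\hat\ell$ satisfies $\Psi(\hat\ell)\le(1-\tau/2)\Psi(\ell)$.
\end{lemma}

\begin{proof}
Put $k=\ell-\tilde\ell$, $k^+=\ell^+-\tilde\ell$ and $w=\ell^+-\ell$. Write $s=\|\nabla k\|$, $s_+=\|\nabla k^+\|$ and $a=\|\nabla w\|$. Up to a positive factor and an additive constant, the loss is
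\[
 \Phi(\ell')=\E\bigl[e^k\,|\nabla(\ell'-\ell)+\tau(\nabla k+j)|^2\bigr].
\]

\emph{Exact update.} Optimality gives
\begin{equation}
 \E\bigl[e^k(\nabla w+\tau\nabla k+\tau j)\cdot\nabla(\ell'-\ell^+)\bigr]\ge0
 \qquad\text{for all }\ell'\in\cC .
 \label{eq:stepVI}
\end{equation}
Choose $\ell'=\ell^++\frac12(e^{-k^+}-1)$. Its value and its gradient are convex combinations of those of $\ell^+$ and $\tilde\ell$, so $\ell'\in\cC$. We obtain
\[
 \E\bigl[e^{-w}\bigl((1-\tau)\nabla w+\tau\nabla k^++\tau j\bigr)\cdot\nabla k^+\bigr]\le0 .
\]
Write $e^{-w}=1+(e^{-w}-1)$ and use $2\E[\nabla w\cdot\nabla k^+]=s_+^2-s^2+a^2$. By \eqref{eq:bilinear} and \eqref{eq:small},
\begin{align*}
 \frac{1-\tau}2(s_+^2-s^2+a^2)+\tau s_+^2+\tau\nu[k^+]
 &\le3\delta as_++3\delta\tau s_+^2+\tfrac32\tau Q(w)s_+\\
 &\le\tfrac14a^2+\bigl(9\delta^2+3\delta\tau+\tfrac14\tau\bigr)s_+^2+\tfrac94\tau Q(w)^2\\
 &\le0.44\,a^2+\tfrac12\tau s_+^2+0.18\,\tau\bigl(\nu[k]+\nu[k^+]\bigr).
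\end{align*}
The last line uses \eqref{eq:hardy}, together with $9\delta^2=0.1125\,\tau$, $3\delta\le0.015$ and $\frac94\cdot42\,\tau\Lambda^2=0.189$. Since $(1-\tau)/2>0.44$, it follows that
\[
 s_+^2+1.64\,\tau\nu[k^+]\le(1-\tau)s^2+0.36\,\tau\nu[k].
\]
This proves the first claim.

\emph{Admissible update.} Abbreviate $\Psi=\Psi(\ell)$. For any $\phi$,
\begin{equation}
 \Phi(\ell+\phi)-\Phi(\ell)=\E[e^k|\nabla\phi|^2]+2\tau\nu[\phi]+2\tau r[\phi],
 \label{eq:expand}
\end{equation}
where $r[\phi]=\E[(e^k\nabla k+(e^k-1)j)\cdot\nabla\phi]$. By \eqref{eq:bilinear} and \eqref{eq:small}, $|r[\phi]|\le3Q(k)\|\nabla\phi\|$. Lemma~\ref{lem:hardy}, applied to the pair $\tilde\ell,\ell$, gives $9\tau Q(k)^2\le\Psi$. Hence
\[
 \tau|r[\phi]|\le\sqrt\Psi\,\|\nabla\phi\| .
\]
Taking $\phi=w$ in \eqref{eq:expand} and using $\nu[k^+]\ge0$, we find
\[
 \Phi(\ell)-\Phi(\ell^+)\le-\tfrac12a^2+2\tau\nu[k]+2a\sqrt\Psi\le4\Psi .
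\]
By \eqref{eq:admissible}, therefore, $\Phi(\hat\ell)-\Phi(\ell^+)\le4\gamma^2\Psi$.

Let $z=\hat\ell-\ell^+$. By \eqref{eq:stepVI}, $\Phi(\hat\ell)-\Phi(\ell^+)\ge\E[e^k|\nabla z|^2]$, so $\|\nabla z\|\le3\gamma\sqrt\Psi$. The first claim gives $s_+\le\sqrt\Psi$, and thus $a\le2\sqrt\Psi$. Subtracting \eqref{eq:expand} for $\phi=w$ from \eqref{eq:expand} for $\phi=w+z$ yields
\[
 \tau\nu[z]\le2\gamma^2\Psi+\bigl(\tfrac32a+\sqrt\Psi\bigr)\|\nabla z\|\le(12\gamma+2\gamma^2)\Psi .
\]
Also $\|\nabla(k^++z)\|^2\le s_+^2+(6\gamma+9\gamma^2)\Psi$. Adding these estimates,
\[
 \Psi(\hat\ell)\le\Psi(\ell^+)+(18\gamma+11\gamma^2)\Psi\le(1-\tau+20\gamma)\Psi=(1-\tau/2)\Psi .\qedhere
\]
\end{proof}

\paragraph{Uniform error and the outer iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a round whose center satisfies $\osc(\ell_c-\ell_*)\le H$. Since $|j|\le2M$, we have $\Psi(\ell_c)\le5M^2$. Let $\ell$ be the output of the round, $k=\ell-\tilde\ell$, and $t=\eps_0/(8MR)<1$. Lemma~\ref{lem:contraction} and \eqref{eq:counts} give
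\[
 \|\nabla k\|^2\le5M^2e^{-2H}t^{d+2}.
\]
Because $\osc\tilde\ell\le\osc\ell_*+\osc\tilde h\le2H$, we have $\tilde q\ge e^{-2H}/|\Omega|$. Let $\bar k$ be the Lebesgue average of $k$. The Poincar\'e inequality on a convex domain, with constant $R^2/\pi^2$ \cite{PW,FNT}, gives
\begin{equation}
 \frac1{|\Omega|}\int_\Omega|k-\bar k|^2\dd x\le\frac5{\pi^2}M^2R^2t^{d+2}<\frac{\eps_0^2t^d}{64}.
 \label{eq:L2}
\end{equation}
Suppose $\osc k>\eps_0$. Then $|k(x_0)-\bar k|>\eps_0/2$ at some $x_0\in\Omega$. Since $k$ is $2M$-Lipschitz, $|k-\bar k|\ge\eps_0/4$ on $x_0+t(\Omega-x_0)$. This set lies in $\Omega$ and has volume $t^d|\Omega|$, which contradicts \eqref{eq:L2}. Thus $\osc k\le\eps_0$.

Let $o_i=\osc(W_i-U)/D$. Whenever $o_i\le H$, Lemma~\ref{lem:obstacle} now gives
\[
 o_{i+1}\le(o_i-2\delta)_++\eps_0\le\max\{o_i-\delta,\ \eps_0\}.
\]
Since $o_0\le H$, induction yields $o_i\le\max\{H-i\delta,\eps_0\}$. The final error is therefore at most $\eps$. Both densities are normalized, so $\log(q_W/p)$ vanishes somewhere, and \eqref{eq:pointwise} follows. The product $n_{\rm out}n_{\rm in}$ is bounded by \eqref{eq:total}.
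\end{proof}

\subsection{Proof of the sector bound}

\paragraph{Every observable concentrates near $N$ values}

\begin{lemma}
\label{lem:values}
For every Lipschitz $f$, there is a nonempty set $S\subset\R$ of at most $N$ points such that
\[
 \|\dist(f,S)\|_p\le\lambda_N^{-1/2}\|\nabla f\|_p .
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is nonconstant, with range $[\alpha,\beta]$ on $\overline\Omega$. Let $\varphi_0=1,\varphi_1,\dots$ be orthonormal eigenfunctions of $\mathcal A$, and put $\psi_i(s)=\int_{\{f>s\}}p\,\varphi_i\dd x$.

The Hobby--Rice theorem \cite{HR} states that any $r$ integrable functions on an interval are orthogonal to some $\{\pm1\}$-valued step function with at most $r$ sign changes. Apply it to $\psi_1,\dots,\psi_{N-1}$, and call the step function $\sigma$. Define
\[
 G(t)=G_0+\int_\alpha^t\sigma(s)\dd s,
\]
with $G_0$ chosen so that $\int pG(f)=0$. For $1\le i<N$, Fubini's theorem gives $\int pG(f)\varphi_i=\int\sigma\psi_i=0$. Therefore
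\[
 \lambda_N\|G(f)\|_p^2\le\|\nabla(G\circ f)\|_p^2\le\|\nabla f\|_p^2 .
\]
The function $G$ consists of at most $N$ pieces of the form $\pm(t-s_i)$. With $S=\{s_i\}$, we have $|G(t)|\ge\dist(t,S)$ on $[\alpha,\beta]$.
\end{proof}

\paragraph{A weighted isoperimetric inequality in the plane}

\begin{lemma}
\label{lem:iso}
Let $S_1,S_2\subset\R$ be nonempty sets of at most $N$ points, and let $\rho_i=\dist(\cdot,S_i)$. For every $\psi\in C_c^\infty(\R^2)$,
\[
 \int_{\R^2}|\psi|\le N\int_{\R^2}\bigl(\rho_1(x)|\partial_y\psi|+\rho_2(y)|\partial_x\psi|\bigr).
\]
\end{lemma}

\begin{proof}
The set $\{\rho_i\le s\}$ has length at most $2Ns$. For an interval $I$ of length $\Delta$, it follows that
\[
 \int_I\rho_i\ge\int_0^\infty(\Delta-2Ns)_+\dd s=\frac{\Delta^2}{4N}.
\]
Let $\Gamma$ be a smooth simple closed curve whose coordinate projections have lengths $\Delta_1$ and $\Delta_2$. It traverses each projection at least twice. The area it encloses is therefore at most
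\[
 \Delta_1\Delta_2\le\tfrac12(\Delta_1^2+\Delta_2^2)
 \le N\oint_\Gamma\bigl(\rho_1(x)|\mathrm dx|+\rho_2(y)|\mathrm dy|\bigr).
\]

By Sard's theorem, for almost every $t>0$ the set $\{|\psi|=t\}$ is a finite union of disjoint smooth closed curves on which $\nabla\psi\ne0$. The regions they enclose cover $\{|\psi|>t\}$. Along these curves, $|\mathrm dx|=|\partial_y\psi|\dd s/|\nabla\psi|$ and $|\mathrm dy|=|\partial_x\psi|\dd s/|\nabla\psi|$, where $s$ is arc length. Sum the area bound over the curves, integrate in $t$, and apply the coarea formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Fix $f$ and $g$, and let $S_1,S_2$ be their sets from Lemma~\ref{lem:values}. Define compactly supported signed measures on $\R^2$ by
\[
 \int\phi\dd\mu_1=\int_\Omega p\,\phi(f,g)\,u\cdot\nabla f,
 \qquad
 \int\phi\dd\mu_2=\int_\Omega p\,\phi(f,g)\,u\cdot\nabla g .
\]
Testing \eqref{eq:stationary} with $\phi(f,g)$ shows that $(\mu_1,\mu_2)$ is divergence-free.

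Convolve with a nonnegative even mollifier supported in a disk of radius $s$. The result is smooth, compactly supported and divergence-free, so
\[
 (\mu_1^s,\mu_2^s)=(\partial_y\psi,-\partial_x\psi)
 \qquad\text{for some }\psi\in C_c^\infty(\R^2).
\]
An even mollifier preserves linear functions. Hence
\[
 \omega(f,g)=\int x\dd\mu_2=\int x\,\mu_2^s=\int\psi .
\]
The functions $\rho_i$ are $1$-Lipschitz, so Lemma~\ref{lem:iso} gives
\[
 |\omega(f,g)|\le N\int(\rho_1(x)+s)\dd|\mu_1|+N\int(\rho_2(y)+s)\dd|\mu_2| .
\]
Letting $s\to0$ and applying Lemma~\ref{lem:values}, we obtain
\[
 |\omega(f,g)|\le N\|u\|_\infty\int_\Omega p\,\bigl(\rho_1(f)|\nabla f|+\rho_2(g)|\nabla g|\bigr)
 \le\frac{N\|u\|_\infty}{\sqrt{\lambda_N}}\bigl(\|\nabla f\|_p^2+\|\nabla g\|_p^2\bigr).
\]
Taking $\|\nabla f\|_p=\|\nabla g\|_p=1$ proves the theorem.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
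By \eqref{eq:omega}, $\|\nabla\mathcal Bf\|_p\le\|u\|_\infty\|f-\E_pf\|_p$. Rellich's theorem then shows that $\mathcal B$ is compact. Being skew-adjoint with norm $K$, it has an invariant plane on which it acts as $K$ times a rotation by a right angle. Take $h_0\ne0$ in that plane. Step $n$ multiplies the squared norm by
\[
 (1-\tau_n)^2+\tau_n^2K^2\ge\frac{K^2}{1+K^2}\ge e^{-1/K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:divider}]
The flow of $v$ preserves $\Omega$, Lebesgue measure and $U_0$. Hence $p\propto e^{-U_0/D}$ satisfies \eqref{eq:stationary}, with current velocity $v$. On $\Omega$ we have $|\nabla U_0|+|v|\le Cm^{3/2}$, so we may take $Y=O(m^4)$.

Where $U_0\le1/16$, we have $|z_j|^2\ge3/4$ and $|z_{j+1}/z_j^2-1|\le1/3$. Using the principal argument, the function
\[
 Z=\frac{z_1}{|z_1|}\exp\Bigl(\mathrm i\sum_{j=1}^{m-1}2^{-j}\operatorname{Arg}\frac{z_{j+1}}{z_j^2}\Bigr)
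\]
is smooth near this set. Write locally $z_j=|z_j|e^{\mathrm i\theta_j}$ and $Z=e^{\mathrm i\Theta}$. The differential of the phase telescopes to $\mathrm d\Theta=2^{1-m}\mathrm d\theta_m$. Thus
\[
 v\cdot\nabla\Theta=2^{1-m},\qquad|\nabla\Theta|^2\le\tfrac43\,4^{1-m}.
\]
Let $\phi=\min\{1,(2-32U_0)_+\}$ and $f+\mathrm ig=\phi Z$, extended by zero. Then
\begin{equation}
 D^{-1}2^{1-m}\|\phi\|_p^2=2\omega(f,g)\le K\bigl(\|\nabla\phi\|_p^2+\tfrac43\,4^{1-m}\bigr).
 \label{eq:test}
\end{equation}

We have $U_0\le1/64$ on a ball of radius $cm^{-3/2}$ about $(1,\dots,1)$. Comparing its volume with that of $\Omega$ gives
\[
 \int_{\{U_0>1/32\}}p\le(Cm^2)^{2m}e^{-m^2/64}.
\]
Therefore $\|\phi\|_p\to1$ and $\|\nabla\phi\|_p^2=o(4^{-m})$. By \eqref{eq:test}, $K\ge(\frac38-o(1))\,m^22^m$, which exceeds $2^{d/2}$ for large $m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Wang15}
J.~Wang, Landscape and flux theory of non-equilibrium dynamical systems with application to biology, Adv. Phys. 64, 1--137, 2015.

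\bibitem{EPRNet}
Y.~Zhao, W.~Zhang, T.~Li, EPR-Net: constructing a non-equilibrium potential landscape via a variational force projection formulation, Natl. Sci. Rev. 11, nwae052, 2024.

\bibitem{EPRNF}
Y.~Zhao, Z.~Liu, J.~Lin, T.~Li, EPR-NF: Simulation-free learning of non-equilibrium energy landscapes with self-bootstrapping normalizing flows, arXiv:2611.35996, 2026.

\bibitem{KHR}
F.~Koehler, A.~Heckett, A.~Risteski, Statistical efficiency of score matching: The view from isoperimetry, in: International Conference on Learning Representations, 2023.

\bibitem{Widlund}
O.~Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15, 801--812, 1978.

\bibitem{LS}
J.-L.~Lions, G.~Stampacchia, Variational inequalities, Comm. Pure Appl. Math. 20, 493--519, 1967.

\bibitem{CKPPSV}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, A.~Vladu, Faster algorithms for computing the stationary distribution, simulating random walks, and more, in: IEEE Symposium on Foundations of Computer Science, 2016, arXiv:1608.03270.

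\bibitem{CMTV}
M.~B. Cohen, A.~Madry, D.~Tsipras, A.~Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, in: IEEE Symposium on Foundations of Computer Science, 2017.

\bibitem{Blessing}
D.~Blessing, J.~Berner, L.~Richter, C.~Domingo-Enrich, Y.~Du, A.~Vahdat, G.~Neumann, Trust region constrained measure transport in path space for stochastic optimal control and inference, in: Advances in Neural Information Processing Systems, 2025, arXiv:2508.12511.

\bibitem{KLV}
F.~Koehler, H.~Lee, T.-D. Vuong, Efficiently learning and sampling multimodal distributions with data-based initialization, arXiv:2411.09117, 2024.

\bibitem{DD}
N.~Dmitriev, E.~Dynkin, On characteristic roots of stochastic matrices, Izv. Akad. Nauk SSSR Ser. Mat. 10, 167--184, 1946.

\bibitem{LX}
C.~Landim, T.~Xu, Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction, arXiv:1512.06597, 2015.

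\bibitem{OIK}
N.~Ohga, S.~Ito, A.~Kolchinsky, Thermodynamic bound on the asymmetry of cross-correlations, Phys. Rev. Lett. 131, 077101, 2023.

\bibitem{PW}
L.~E. Payne, H.~F. Weinberger, An optimal Poincar\'e inequality for convex domains, Arch. Ration. Mech. Anal. 5, 286--292, 1960.

\bibitem{FNT}
V.~Ferone, C.~Nitsch, C.~Trombetti, A remark on optimal weighted Poincar\'e inequalities for convex domains, Rend. Lincei Mat. Appl. 23, 467--475, 2012.

\bibitem{MV}
V.~G. Maz'ya, I.~E. Verbitsky, Form boundedness of the general second-order differential operator, Comm. Pure Appl. Math. 59, 1286--1329, 2006.

\bibitem{HR}
C.~R. Hobby, J.~R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16, 665--670, 1965.

\end{thebibliography}
\end{document}
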